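\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\X{\mathcal X}
\def\zz{\mathfrak z}
\def\lo{\mathfrak l}
\def\cc{\mathfrak c}
\def\Loc{\mathrm{Loc}_\kappa}

\begin{document}
\title{How many predictors are too many for Bayes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a set $C$ of probability forecasters, one seeks a single forecaster whose regret with respect
to each member of $C$ is sublinear on any data. If $C$ is countable, a Bayesian mixture achieves this.
Ryabko has exhibited a set of the cardinality of the continuum for which the task can be solved, but
not by any prior on $C$. We find the least cardinality of such a set. Over every finite alphabet, it
equals the least number of sets of reals of Hausdorff dimension zero whose union has positive Hausdorff
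dimension. The transition is abrupt. On every smaller set, some discrete prior has regret below every
iterated logarithm of time. At the threshold, all priors may have the largest possible linear regret
while another predictor has a regret of at most one bit. It follows that the usual axioms of set theory
do not decide whether Bayes is optimal for all sets of $\aleph_1$ predictors. The threshold is the same
for stationary ergodic predictors on three or more letters, and also for solvability of the realizable
problem, but it may be strictly larger for deterministic sequences.
\end{abstract}

\section{Introduction}
Letters $x_1,x_2,\dots$ of a finite alphabet are revealed one at a time, and before each of them a
predictor announces a probability distribution for it. The law $\nu$ of the data is arbitrary. We are
given a set $C$ of predictors and want to do as well as each of them: the {\em regret}, that is, the
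excess cumulative log loss, should be sublinear in time. The standard approach is to put a prior on $C$.
This works whenever $C$ is countable. Ryabko~\cite{R16} has shown that it does not work in general:
there is a set $C$ for which some predictor has sublinear regret, while every Bayesian predictor has
linear regret. Let us say that such a set {\em defeats Bayes}.

It is stressed in~\cite{R16} that a set with this property must be uncountable, and the example given
there has the cardinality $\cc$ of the continuum. This leaves unclear what makes Bayes fail. Is it
enough that the predictors cannot all receive positive weights? Or does one need as many predictors as
there are data sequences? In other words, {\em what is the least cardinality of a set of predictors that
defeats Bayes?}

The answer comes from fractal geometry. A countable union of sets of reals of Hausdorff dimension zero
has dimension zero, whereas the line is a union of $\cc$ points. Let $\zz$ be the least number of sets
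of Hausdorff dimension zero whose union has positive dimension. We prove that {\em the smallest set
that defeats Bayes has exactly $\zz$ elements}. Moreover, Bayes does not deteriorate gradually. On every
smaller set, with no assumptions on its members, there is a prior whose regret at time $T$ is eventually
below $\log T$, below $\log\log T$, and so on. On a suitable set of cardinality $\zz$, every prior loses
$\log|\X|$ bits per letter to some member of the set, which is the worst possible. These results use
only the usual axioms of set theory (ZFC).

The position of $\zz$ between $\aleph_1$ and $\cc$, on the other hand, is not determined by these axioms.
Thus, each of the two explanations suggested above is correct in some model of ZFC and wrong in another.
We also show that the rate just mentioned is the best one provable in ZFC, and that a smallest
counterexample cannot always be found inside the example of~\cite{R16}.

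\noindent{\bf Prior work.}
Countable mixtures have been used for prediction since \cite{ZL70,S78}. In the realizable case, where
$\nu\in C$, they suffice for any set $C$ that can be predicted at all~\cite{R10}, and they match any given
predictor up to $O(\log T)$~\cite{R18}; see the book~\cite{R20}. As far as we know, the only information
on the size of a set that defeats Bayes was the pair of bounds $\aleph_1$ and $\cc$ from~\cite{R16}.
A learning problem whose solvability is independent of ZFC was found in~\cite{BD19}; it concerns
distribution-free learning from i.i.d.\ samples and is governed by the size of the continuum. Cardinals
associated with guessing the terms of individual sequences exactly have been studied since~\cite{Bl94}.

The cardinal $\zz$ is denoted $\mathrm{add}(\mathrm{HDZ})$ by Goto~\cite{G21}, who shows that it is at
least the additivity of Lebesgue measure. We connect it to prediction through a localization cardinal.
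Such cardinals originate in Bartoszy\'nski's characterization of the additivity of measure~\cite{Ba84};
see \cite{GS93,CM23}, and~\cite{G26} for a recent application to a Hausdorff measure. We have not found
the characterization of $\zz$ proved below in the literature. The techniques that we borrow are credited
where they are used.

\section{Preliminaries}
The alphabet $\X$ has $q\ge2$ letters, among them $0$ and $1$. Logarithms are binary and
$\N=\{1,2,\dots\}$. Predictors and data sources are both probability measures on $\X^\infty$. For a
word $w$, we write $[w]$ for the set of sequences that start with $w$, and $\mu(w)$ for $\mu([w])$.
As in~\cite{R16}, the loss and the regret are
$$
L_T(\nu,\rho):=E_\nu\log\frac{\nu(x_{1..T})}{\rho(x_{1..T})},\qquad
R^\nu_T(\mu,\rho):=L_T(\nu,\rho)-L_T(\nu,\mu),
$$
where we put $R^\nu_T(\mu,\rho):=-\infty$ if $L_T(\nu,\mu)=\infty$. Thus,
\begin{equation}\label{eq:dom}
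\mu(w)\le K\rho(w)\text{ for all }w\in\X^T\quad\Longrightarrow\quad
R^\nu_T(\mu,\rho)\le\log K\text{ for all }\nu .
\end{equation}
For a set $C$ of measures, always assumed non-empty, let
$$
\bar R^\nu(C,\rho):=\sup_{\mu\in C}\limsup_{T\to\infty}\frac1T R_T^\nu(\mu,\rho).
$$
We say that $\rho$ has {\em no regret} on $C$ if $\bar R^\nu(C,\rho)\le0$ for all $\nu$.
A {\em Bayesian predictor on $C$} is a measure $\phi(w)=\int_C\mu(w)\,dW(\mu)$, where the prior $W$ is
defined on any sigma-field on $C$ that makes the integrands measurable. It is {\em discrete} if it is a
countable convex combination of members of $C$. The set $C$ {\em defeats Bayes} if some predictor has no
regret on $C$, but no Bayesian predictor on $C$ has this property.

A set $Z\subset\X^\infty$ has {\em (Hausdorff) dimension zero} if, for all $s,\epsilon>0$, it can be
covered by cylinders $[w]$ with $\sum q^{-s|w|}\le\epsilon$. Reading sequences as base-$q$ expansions
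turns this into the usual notion for subsets of $[0,1]$. Hence, whatever $q$ is, $\zz$ is the least
number of subsets of $\X^\infty$ of dimension zero whose union is not of dimension zero.

Let $e_0(n):=n$ and $e_{k+1}(n):=2^{e_k(n)}$, and let $\log^{(k)}$ be the $k$-fold iterated logarithm.
A function on $\N$ is {\em tame} if it is bounded by some $e_k$. Products, powers and compositions of
tame functions are tame.

Let $A_n$ be finite sets. We say that lists $S_n\subset A_n$ {\em catch} $f\in\prod_nA_n$ if
$f(n)\in S_n$ for all but finitely many $n$. For a cardinal $\kappa$ and functions $b,h:\N\to\N$, denote
by $\Loc(b,h)$ the following statement: whenever $|A_n|\le b(n)$, $F\subset\prod_n A_n$ and
$|F|\le\kappa$, there are lists of sizes $|S_n|\le h(n)$ that catch every $f\in F$. Define
$$
\lo:=\min\{\kappa:\ \Loc(2^n,n)\text{ fails}\}.
$$
Enumeration and diagonalization show that $\aleph_1\le\lo\le\cc$.

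\section{Main result}
\begin{theorem}\label{th:main}
The least cardinality of a set that defeats Bayes is $\zz$, and $\zz=\lo$. More precisely:
\begin{enumerate}
\item[(i)] If $|C|<\zz$, then there is a discrete Bayesian predictor $\phi$ on $C$ with the following
property. For every $\mu\in C$ and $k\in\N$ there is $T_0$ such that
$R^\nu_T(\mu,\phi)\le\log^{(k)}T$ for all $T\ge T_0$ and all $\nu$.
\item[(ii)] There are a set $C$ with $|C|=\zz$ and a predictor $\rho$ such that $R^\nu_T(\mu,\rho)\le1$
for all $\mu\in C$, $\nu$ and $T$, while every Bayesian predictor $\phi$ on $C$ has
$\bar R^\nu(C,\phi)\ge\log q$ for some $\nu$.
\item[(iii)] If $q\ge3$, then some set of $\zz$ stationary ergodic measures defeats Bayes.
\end{enumerate}
\end{theorem}

\begin{remark}[The constant]\label{r:reg}
The bound $\log q$ in (ii) is the largest possible. To see this, we use the regularizer of~\cite{R10}.
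Given any $C$, for each non-empty word $w$ choose $\mu_w\in C$ with
$\mu_w(w)\ge\frac12\sup_{\mu\in C}\mu(w)$, and put
$r:=\sum_w\frac{q^{-|w|}}{|w|(|w|+1)}\mu_w$. This is a discrete Bayesian predictor, and
\begin{equation}\label{eq:reg}
\mu(w)\le2T(T+1)q^T\,r(w)\qquad\text{for all }\mu\in C,\ w\in\X^T.
\end{equation}
By~\eqref{eq:dom}, $\bar R^\nu(C,r)\le\log q$ for all $\nu$.
\end{remark}

Let us first describe the argument informally. Up to a given horizon and up to a factor of 2, a
predictor can behave in only finitely many ways. A prior does not have to charge every $\mu\in C$. It is
enough to charge, for each horizon, a short list of behaviours, provided that each $\mu$ is on the list
from some horizon on. Such lists exist when $|C|<\lo$.

For the converse we have to extract short lists from any successful prior. The difficulty is that the
number of behaviours is doubly exponential in the horizon, while the number of data strings is only
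exponential. So we store a very long message in the {\em law} of a short piece of data. The message is
encoded as a huge table, and the source outputs a random address followed by the entry at that address.
If the tables are chosen well, any given forecast saves three bits over random guessing for only a short
list of messages. Next we use the idea of~\cite{R16} of giving the relevant data too little
probability. We scale the sources down until one measure dominates them all. A prior inherits the
scaling and still has to guess the entry. The same tables produce sets of dimension zero with a large
union.

We need two lemmas. The first says that $\lo$ is insensitive to the scale; its proof combines standard
manipulations of lists, cf.\ \cite{GS93,CM23}.

\begin{lemma}\label{l:scale}
Let $h:\N\to\N$ be tame and strictly increasing. The following are equivalent:
(a)~$\Loc(h(2^n),h(n))$; (b)~$\Loc(b,n)$ for every tame $b$; (c)~$\kappa<\lo$.
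\end{lemma}
\begin{proof}
Statement (c) is (a) for the identity function, so it suffices to compare (a) and (b). Since $h(2^n)$ is
tame and $h(n)\ge n$, (b) implies (a).

For the converse we use two rules. First, $\Loc(b,h)$ implies $\Loc(b\circ s,h\circ s)$ for every
strictly increasing $s$: place $A_n$ at position $s(n)$, and one-point sets at the other positions.
Second, $\Loc(a,b)$ and $\Loc(b,c)$ imply $\Loc(a,c)$: catch $F$ by non-empty lists $S_n$ of size at
most $b(n)$, change finitely many values of each $f$ so that it lies in $\prod_n S_n$, and catch the
resulting family.

Assume (a). The first rule gives $\Loc(h\circ e_{i+1},h\circ e_i)$ for all $i\ge0$, and the second then
gives $\Loc(h\circ e_i,h)$. As $h\circ e_i\ge e_i$, we have $\Loc(b,h)$ for every tame $b$. Now let
$|A_n|$ be tame, and group the coordinates into the intervals $I_j:=[h(j),h(j+1))$. The size of
$\prod_{n\in I_j}A_n$ is tame in $j$, so the grouped sequences are caught by lists of size at most
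$h(j)$. The projection of the $j$th list to a coordinate $n\in I_j$ has size at most $h(j)\le n$.
This proves (b).
\qed\end{proof}

The second lemma provides the tables. It is a log-loss form of the existence of strong randomness
extractors, in their list-decoding formulation (cf.\ \cite{Z97,A19}). Representing a message by a random
entry of its table is the idea behind identification codes~\cite{AD89}.

\begin{lemma}\label{l:code}
Let $A,U,Y$ be non-empty finite sets with $|A|\le2^{|U|}$. There is a map $\gamma:A\times U\to Y$ such
that, for every family $Q=(Q(\cdot|u))_{u\in U}$ of distributions on $Y$, the set
$$
S(Q):=\Big\{a\in A:\ -\frac1{|U|}\sum_{u\in U}\log Q(\gamma(a,u)|u)\le\log|Y|-3\Big\}
$$
has fewer than $|Y|$ elements.
\end{lemma}
\begin{proof}
Put $K:=|Y|$. For $y\in Y^K$ let $M(y):=\max_P\prod_{i=1}^KP(y_i)$, where $P$ ranges over the
distributions on $Y$. The maximum is attained at the empirical distribution of $y$. There are
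$\binom{2K-1}{K}<4^K$ empirical distributions, so $\sum_yM(y)<4^K$. Equivalently, $K^KM(y)$ has
expectation less than $4^K$ when $y$ is uniform.

Choose the values of $\gamma$ independently and uniformly. For $B\subset A$ with $|B|=K$, the variable
$$
\xi_B:=\prod_{u\in U}K^KM\big((\gamma(a,u))_{a\in B}\big)
$$
has expectation less than $4^{K|U|}$. Thus $\xi_B\ge8^{K|U|}$ with probability less than $2^{-K|U|}$.
There are at most $|A|^K\le2^{K|U|}$ sets $B$, so for some $\gamma$ we have $\xi_B<8^{K|U|}$ for all
of them. But $B\subset S(Q)$ would imply
$\xi_B\ge\prod_{a\in B}\prod_uK\,Q(\gamma(a,u)|u)\ge8^{K|U|}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
In Steps 1--4 we prove (i)--(iii) with $\lo$ in place of $\zz$. In Step~5 we show that $\lo=\zz$.

\smallskip\noindent{\em Step 1: fewer than $\lo$ predictors.}
Let $|C|<\lo$ and take $r$ from Remark~\ref{r:reg}. For $\mu\in C$ and $w\in\X^T$ put
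\begin{equation}\label{eq:g}
g_\mu(w):=\log\Big(1+\frac{\mu(w)}{r(w)}\Big)\in[0,c_T],\qquad c_T:=\log\big(1+2T(T+1)q^T\big),
\end{equation}
where $0/0:=0$ and the bound comes from~\eqref{eq:reg}. Call
$(\lfloor g_\mu(w)\rfloor)_{w\in\X^N}$ the {\em $N$-type} of $\mu$. The number of $N$-types is at most
$(c_N+1)^{q^N}$, which is tame. If $\mu$ and $\mu'$ have the same $N$-type, then
\begin{equation}\label{eq:type}
\mu(w)\le2\big(r(w)+\mu'(w)\big)
\end{equation}
for all words of length $N$ and, by summation, for all shorter words.

For each $k\in\N$, apply Lemma~\ref{l:scale}(b) to the sequences, one for each $\mu\in C$, whose $n$th
term is the $e_k(n)$-type of $\mu$. Choosing representatives of the listed types, we obtain sets
$C_{k,n}\subset C$ with $1\le|C_{k,n}|\le n$ such that every $\mu\in C$ shares its $e_k(n)$-type with a
member of $C_{k,n}$ for all large $n$. Define
$$
\phi:=\frac12r+\frac12\sum_{k,n\in\N}\frac{2^{-k}}{n(n+1)|C_{k,n}|}\sum_{\mu'\in C_{k,n}}\mu' .
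$$
Fix $\mu$ and $k$, let $T$ be large, and put $n:=\lceil\log^{(k)}T\rceil$, so that $T\le e_k(n)$.
From~\eqref{eq:type} we get
\begin{equation}\label{eq:up}
\mu(w)\le2^{k+2}n^2(n+1)\phi(w)\le2^{\log^{(k)}T}\phi(w)\qquad\text{for all }w\in\X^T.
\end{equation}
Together with~\eqref{eq:dom}, this gives (i).

\smallskip\noindent{\em Step 2: a family of $\lo$ unpredictable sources.}
For $j\in\N$ put
$$
m_j:=2^{j^2},\quad d_j:=4^j+1,\quad Y_j:=\X^{m_j},\quad U_j:=\X^{d_j},\quad h(j):=|Y_j|.
$$
The function $h$ is tame and strictly increasing. Let $A_j$ be a set of size $h(2^j)$. Then
$\log|A_j|=2^{4^j}\log q\le|U_j|$, so Lemma~\ref{l:code} provides maps
$\gamma_j:A_j\times U_j\to Y_j$. By Lemma~\ref{l:scale}, there is $F\subset\prod_jA_j$ with $|F|=\lo$
such that no lists of sizes at most $|Y_j|$ catch all of $F$. In particular, the lists $S(Q_j)$ do not.
Thus, {\em for any families $Q_j=(Q_j(\cdot|u))_{u\in U_j}$, $j\in\N$, there is $f\in F$ such that}
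\begin{equation}\label{eq:star}
-\frac1{|U_j|}\sum_{u\in U_j}\log Q_j\big(\gamma_j(f(j),u)\,\big|\,u\big)>m_j\log q-3
\quad\text{for infinitely many }j.
\end{equation}

Split time into consecutive blocks. Block $j$ consists of a one-letter {\em flag}, an {\em address} of
$d_j$ letters and an {\em entry} of $m_j$ letters. It ends at time $T_j:=\sum_{i\le j}(1+d_i+m_i)$, and
$m_j/T_j\to1$. For $f\in F$, let $\nu_f$ be the measure under which all flags equal 1, the addresses
$u_j\in U_j$ are independent and uniform, and the $j$th entry is $\gamma_j(f(j),u_j)$.

We claim that {\em for any measures $\sigma_1,\sigma_2,\dots$ there is $f\in F$ such that}
\begin{equation}\label{eq:low}
\limsup_{j\to\infty}\frac1{T_j}L_{T_j}(\nu_f,\sigma_j)\ge\log q .
\end{equation}
Indeed, let $Q_j(\cdot|u)$ be the $\sigma_j$-conditional distribution of the $j$th entry given that the
$j$th address is $u$ (arbitrary if this has probability 0). KL divergence does not increase when we pass
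to the marginals of the $j$th address and entry. By the chain rule, the divergence of these marginals is
at least the left-hand side of~\eqref{eq:star}. So~\eqref{eq:star} implies~\eqref{eq:low}.

\smallskip\noindent{\em Step 3: a set that defeats Bayes.}
Put $\epsilon_j:=q^{-2m_j}$. For $f\in F$, define $\mu_f$ block by block. If it has not stopped before
block $j$, then with probability $\epsilon_j$ it generates this block as $\nu_f$ does. Otherwise it
{\em stops}, which means that it outputs 0 forever. Let $C:=\{\mu_f:f\in F\}$. Define $\rho$ in the same
way, except that it continues with probability $1/2$, and then outputs the flag 1 followed by $d_j+m_j$
independent uniform letters.

Consider the ratio $\mu_f(w)/\rho(w)$ for a word $w$ that consists of whole blocks and has $\mu_f(w)>0$.
A block $j$ with flag 1 contributes the factor $2\epsilon_jq^{m_j}\le1$. The first flag 0, if there is
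one, contributes at most 2, and what follows it contributes 1. By summation, $\mu_f(w)\le2\rho(w)$ for
all words, and so the regret of $\rho$ is at most 1.

Let $\phi$ be a Bayesian predictor on $C$, and let $G_j$ be the event that the first $j$ flags equal 1.
Every member of $C$ gives $G_j$ the same probability $\pi_j:=\epsilon_1\cdots\epsilon_j$, and therefore
$\phi(G_j)=\pi_j$. Put $\sigma_j:=\phi(\cdot|G_j)$. For $w\in\X^{T_j}$ with $\nu_f(w)>0$ we have
$\mu_f(w)=\pi_j\nu_f(w)$ and $\phi(w)=\pi_j\sigma_j(w)$. Hence
\begin{equation}\label{eq:id}
R^{\nu_f}_{T_j}(\mu_f,\phi)=L_{T_j}(\nu_f,\sigma_j),
\end{equation}
and~\eqref{eq:low} yields $f\in F$ with $\bar R^{\nu_f}(C,\phi)\ge\log q$. We have $|C|\le\lo$, and
equality follows from Step~1. This proves (ii).

\smallskip\noindent{\em Step 4: stationary measures.}
Let $0,1,2\in\X$, and take the objects of Steps 2 and 3 for the alphabet $\{0,1\}$; in particular,
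$\epsilon_j=4^{-m_j}$. Let $P$ be a distribution on binary words with
$\ell(P):=\sum_v(|v|+1)P(v)<\infty$. Denote by $\mu[P]$ the stationary process that outputs i.i.d.\ words
of law $P$, each followed by a 2. Formally, it is a function of the Markov chain whose state is the
current word $v$ and a position in $v2$, started from the stationary distribution, which gives each such
state the mass $P(v)/\ell(P)$. The chain is irreducible and positive recurrent, so $\mu[P]$ is ergodic.
The probability of a path of $T$ states is $1/\ell(P)$ times a product of at most $T$ values of $P$. Thus
\begin{equation}\label{eq:ren}
P\le KP'\quad\Longrightarrow\quad\mu[P](w)\le\frac{\ell(P')}{\ell(P)}K^{|w|}\mu[P'](w)
\text{ for all }w.
\end{equation}

Let $P_f$ produce, for each $j$, a copy of the $j$th block of $\nu_f$ with probability $\epsilon_j$, and
the empty word with the remaining probability. The number $\ell:=\ell(P_f)$ is finite and does not depend
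on $f$. Put $C:=\{\mu[P_f]:f\in F\}$.

For $J\in\N$, modify $P_f$ by giving, for each $j>J$, the mass $\epsilon_j2^{-d_j}$ to {\em every} word
$1uy$ with $u\in U_j$, $y\in Y_j$. No mass decreases, and the total becomes at most
$1+\sum_{j>J}2^{-m_j}\le1+2^{-J}$. After normalization we obtain a distribution $P_{f,J}$ with
$\ell(P_{f,J})<\infty$ and $P_f\le(1+2^{-J})P_{f,J}$. It depends only on $J$ and $f(1),\dots,f(J)$, so
there are only countably many measures $\mu[P_{f,J}]$. Let $\rho$ be a mixture of them all with positive
weights. By \eqref{eq:ren} and~\eqref{eq:dom}, $\bar R^\nu(C,\rho)\le\log(1+2^{-J})$ for all $\nu$ and
$J$. Hence $\rho$ has no regret on $C$.

Now let $\nu_f'$ be obtained from $\nu_f$ by inserting a 2 before each block, and put $T_j':=T_j+j+1$.
Let $G_j'$ be the event that the first $T_j'$ letters have 2s in these inserted positions and are binary
elsewhere. The blocks have distinct lengths, so every member of $C$ gives $G_j'$ the probability
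$\pi_j/\ell$. Also, $\mu[P_f](w)=\nu'_f(w)\pi_j/\ell$ for $w\in\X^{T'_j}$ with $\nu_f'(w)>0$. Given a
Bayesian predictor $\phi$ on $C$, condition it on $G_j'$ and delete the 2s from the first $T_j'$ letters.
Call the resulting distribution $\sigma_j$. As in~\eqref{eq:id},
$R^{\nu'_f}_{T'_j}(\mu[P_f],\phi)=L_{T_j}(\nu_f,\sigma_j)$. Since $T_j'/T_j\to1$, from~\eqref{eq:low} we
get $\bar R^{\nu'_f}(C,\phi)\ge1$ for some $f\in F$. Again $|C|=\lo$ by Step~1, and (iii) follows.

\smallskip\noindent{\em Step 5: $\lo=\zz$.}
We use the following known link between dimension and prediction \cite{BR86,Lu03}: a set $Z$ has
dimension zero if and only if there is a measure $\sigma$ such that
\begin{equation}\label{eq:dim}
\liminf_{T\to\infty}-\frac1T\log\sigma(x_{1..T})=0\quad\text{for all }x\in Z .
\end{equation}
We recall the proof. If $Z$ has dimension zero, take for each $i\in\N$ a cover of $Z$ with
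$\sum q^{-|w|/i}\le2^{-i}$. For each $i$ and each word $w$ of the $i$th cover, let $\sigma$ put the mass
$q^{-|w|/i}$ on a point of $[w]$; put the remaining mass anywhere. Then~\eqref{eq:dim} holds. Conversely,
under~\eqref{eq:dim}, for any $s>0$ and $n$ the words with $|w|\ge n$ and $\sigma(w)\ge q^{-s|w|}$ cover
$Z$. At most $q^{sT}$ of them have length $T$, so $\sum q^{-2s|w|}\le\sum_{T\ge n}q^{-sT}$, which tends
to 0.

Given fewer than $\lo$ sets of dimension zero, choose such a measure for each of them, and apply Step~1
to the set of these measures. By~\eqref{eq:up}, the resulting $\phi$ satisfies~\eqref{eq:dim} on the
union. Thus $\zz\ge\lo$.

For the other inequality we combine Step~2 with the category argument from the theory of the additivity
of measure \cite{Ba84,BJ95}. For $a\in A_j$, let $H_{j,a}$ be the clopen set of all sequences whose $j$th
address $u$ and $j$th entry $y$ satisfy $y=\gamma_j(a,u)$. It is a union of $q^{T_j-m_j}$ cylinders of
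length $T_j$, and $\sum_jq^{T_j-m_j-sT_j}<\infty$ for every $s>0$. So each of the sets
$$
Z_f:=\bigcap_n\bigcup_{j\ge n}H_{j,f(j)},\qquad f\in F,
$$
has dimension zero. We show that their union is not even null for the uniform i.i.d.\ measure $\beta$,
which gives $\zz\le\lo$.

Suppose that it is null, and take a compact set $K$ with $\beta(K)>0$ that is disjoint from it. Replacing
$K$ by the support of $\beta|_K$, we may assume that every non-empty set of the form $K\cap[v]$ has
positive measure. Enumerate these sets as $K_1,K_2,\dots$. Let $D_{i,j}\subset U_j\times Y_j$ consist of
the pairs that are not the $j$th address and entry of any sequence in $K_i$, and put
$\delta_{i,j}:=|D_{i,j}|/|U_j\times Y_j|$. The blocks are independent under $\beta$, so
$0<\beta(K_i)\le\prod_j(1-\delta_{i,j})$. Hence $\delta_{i,j}\to0$ as $j\to\infty$. Let $D_j$ be the
union of those $D_{i,j}$ for which $\delta_{i,j}\le2^{-i-3}$. Then $|D_j|\le|U_j||Y_j|/8$, and for each
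$i$ we have $D_{i,j}\subset D_j$ for all large $j$. Let $Q_j(\cdot|u)$ be uniform on
$D_j(u):=\{y:(u,y)\in D_j\}$, or arbitrary if this set is empty.

Take any $f\in F$. The closed sets $K\setminus\bigcup_{j\ge n}H_{j,f(j)}$, $n\in\N$, cover $K$. By
Baire's theorem, one of them contains some $K_i$. For all large $j$, therefore, every pair
$(u,\gamma_j(f(j),u))$ belongs to $D_{i,j}$, and so to $D_j$. For these $j$ the left-hand side
of~\eqref{eq:star} equals
$$
\frac1{|U_j|}\sum_{u\in U_j}\log|D_j(u)|\le\log\frac{|D_j|}{|U_j|}\le m_j\log q-3,
$$
by Jensen's inequality. Since $f$ was arbitrary, this contradicts~\eqref{eq:star}.
\qed\end{proof}

One can also count the data sources instead of the predictors. The threshold is the same, and it is also
the least cardinality of an unsolvable realizable problem.

\begin{theorem}\label{th:src}
(i) Let $V$ be a set of fewer than $\zz$ measures. For every set $C$, of any cardinality, there is a
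discrete Bayesian predictor $\phi$ on $C$ such that $\sup_{\mu\in C}R^\nu_T(\mu,\phi)=O(\log T)$ for each
$\nu\in V$. In particular, taking $C=V$, we have $L_T(\nu,\phi)=O(\log T)$ for each $\nu\in V$.

(ii) There is a set $V$ of $\zz$ measures such that every predictor $\rho$ has
$\limsup_T\frac1TL_T(\nu,\rho)\ge\log q$ for some $\nu\in V$. The measure $\nu$ on which $\phi$ fails in
Theorem~\ref{th:main}(ii) can always be taken from $V$.
\end{theorem}
\begin{proof}
For (ii), take $V:=\{\nu_f:f\in F\}$, and use Step~3 and~\eqref{eq:low} with $\sigma_j=\rho$.

For (i), take $r$, $g_\mu$ and $c_T$ as in~\eqref{eq:g}. Round each $\nu(w)$, $w\in\X^T$, down to a
multiple of $1/(c_Tq^T)$, and call the resulting vector $\tau_T(\nu)$. The number of such vectors is tame
in $T$. By Lemma~\ref{l:scale}, there are non-empty lists $S_T$ of at most $T$ vectors that catch
$(\tau_T(\nu))_T$ for every $\nu\in V$. For $\tau\in S_T$, let $\mu_\tau\in C$ maximize
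$\sum_w\tau(w)g_\mu(w)$ over $\mu\in C$ to within 1. Define
$$
\phi:=\frac12r+\frac12\sum_{T\in\N}\frac1{T(T+1)|S_T|}\sum_{\tau\in S_T}\mu_\tau .
$$
Let $\nu\in V$, and let $T$ be so large that $\tau:=\tau_T(\nu)\in S_T$. Rounding decreases
$E_\nu g_\mu$ by an amount between 0 and 1, so $E_\nu g_\mu\le E_\nu g_{\mu_\tau}+2$ for all $\mu\in C$.
If $L_T(\nu,\mu)<\infty$, then $r(x_{1..T})>0$ with $\nu$-probability 1, and
$$
R^\nu_T(\mu,\phi)\le E_\nu\log\frac{2T^2(T+1)\,(r+\mu)(x_{1..T})}{(r+\mu_\tau)(x_{1..T})}
\le\log\big(2T^2(T+1)\big)+2 .
$$
If $L_T(\nu,\mu)=\infty$, there is nothing to prove.
\qed\end{proof}

\section{Where the threshold lies}
Under the continuum hypothesis $\zz=\aleph_1$. Under Martin's axiom the additivity of Lebesgue measure
is $\cc$ (see~\cite{BJ95}), and so $\zz=\cc$ by \cite[Corollary~4.3]{G21}. Martin's axiom is consistent
with $\cc>\aleph_1$, so Theorem~\ref{th:main} has the following consequence.

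\begin{corollary}
If ZFC is consistent, then it neither proves nor refutes that some set of $\aleph_1$ predictors defeats
Bayes.
\end{corollary}

Two features of Theorem~\ref{th:main} may look like artefacts of the proof: the use of random tables
rather than individual sequences, and the iterated logarithms. The next theorem shows that they are not.
Recall that the example of~\cite{R16} consists of measures $\mu_z$ indexed by binary sequences $z$. The
measure $\mu_z$ tosses a fixed biased coin as long as the data agree with $z$, and outputs a third letter
afterwards.

\begin{theorem}\label{th:force}
Assume the continuum hypothesis. Let $\lambda>\aleph_1$ be a regular cardinal with
$\lambda^{\aleph_0}=\lambda$, and let $\theta:\N\to[1,\infty)$ be eventually below $\log^{(k)}$ for every
$k$. Each of the following holds in some ccc forcing extension in which $\cc=\lambda$.
\begin{enumerate}
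\item[(A)] We have $\zz=\aleph_1$. Yet, for every set of fewer than $\cc$ binary sequences, some predictor
has loss $o(T)$ on each of them, and no subset of the example of~\cite{R16} of cardinality less than
$\cc$ defeats Bayes.
\item[(B)] We have $\zz=\cc$. Yet there are $\aleph_1$ binary sequences such that no predictor has loss
$O(\theta(T))$ on each of them.
\end{enumerate}
\end{theorem}
Applied to the Dirac measures on these sequences, (B) shows that ZFC does not prove
Theorem~\ref{th:main}(i) with any fixed rate below all iterated logarithms, such as $\log^*T$.

To prove the theorem, we add lists of one kind generically, and check that this does not produce much
shorter lists. The preservation argument is an instance of the method of \cite{KO14,BM14}. For the basic
facts on finite support iterations, see~\cite{BJ95}.

\begin{proof}
We treat the two cases together. In case (A), put
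$$
h(n):=2^n,\qquad \psi_c(n):=2^{\lceil\log(n+1)\rceil^c},\qquad t_n:=n .
$$
In case (B), put
$$
h(n):=n,\qquad \psi_c(n):=e_c(n),\qquad t_n:=\max\{T\le e_n(n):\theta(T)\le n\},
$$
with $t_n:=1$ if there is no such $T$. In this case, for each $k$ and all large $n$, we have
$\theta(e_k(n))\le n$ and hence $t_n\ge e_k(n)$.

Call $Z\subset\{0,1\}^\infty$ {\em thin} if, for some $c\in\N$ and all large $n$, its elements have at
most $\psi_c(n)$ distinct prefixes of length $t_n$. In both cases $\psi_c(n)=o(2^{t_n})$, so thin sets are
nowhere dense. The continuum hypothesis provides a Luzin set $\Lambda$, that is, a set of $\aleph_1$
sequences whose nowhere dense subsets are all countable. In particular,
\begin{equation}\label{eq:luz}
\Lambda\text{ has no uncountable thin subset.}
\end{equation}

For $i\in\N$, let $\mathbb L_i$ be the following localization forcing. A condition is a pair $(s,H)$,
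where $s=(s_1,\dots,s_l)$ is a finite sequence of lists $s_n\subset\{0,1\}^{in}$ with $|s_n|\le h(n)$, and
$H\subset\prod_n\{0,1\}^{in}$ has at most $h(l+1)$ elements. A stronger condition extends $s$ and enlarges
$H$, in such a way that each new list $s_n$ contains $f(n)$ for all $f$ in the old $H$. By a density
argument, the generic lists catch all elements of $\prod_n\{0,1\}^{in}$ from the model over which we force.

Suppose that $N$ conditions $(s,H_1),\dots,(s,H_N)$ have the same $s$ and the same size $k$ of the second
component. Let $m$ be the least integer with $m>l$ and $h(m)\ge Nk$. If the sets $H_1,\dots,H_N$ have the
same projection to the first $m$ coordinates, then {\em the conditions have a common extension}. Indeed,
put $s_n:=\{f(n):f\in H_1\}$ for $l<n\le m$, and take $H_1\cup\dots\cup H_N$ as the second component. The
number of possible projections is at most $2^{ikm^2}$. The case $N=2$ shows that $\mathbb L_i$ is ccc.

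Take a finite support iteration of length $\lambda$ of these forcings, in which each $i$ is used cofinally
often. It is ccc and forces $\cc=\lambda$. Every set of fewer than $\lambda$ reals of the final model is
contained in an intermediate model. So the final model satisfies
\begin{equation}\label{eq:gen}
\Loc(2^{in},h(n))\quad\text{for all }i\in\N\text{ and }\kappa<\lambda .
\end{equation}

We prove by induction that~\eqref{eq:luz} holds at every stage $\alpha\le\lambda$. For the successor step,
work in a model where it holds. Suppose that a condition $p\in\mathbb L_i$ forces that
$\dot Z\subset\Lambda$ is uncountable and has at most $\psi_c(n)$ prefixes of length $t_n$ for all
$n\ge n_0$. Then, for uncountably many $z\in\Lambda$, some extension $(s_z,H_z)$ of $p$ forces
$z\in\dot Z$. Take an uncountable set $Z'$ of such $z$ on which $s_z$ and $k:=|H_z|$ are constant. Given
$n\ge n_0$, put $N:=\psi_c(n)+1$, take $m$ as above, and partition $Z'$ according to the projection of
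$H_z$ to the first $m$ coordinates. Any $N$ elements of one class are forced into $\dot Z$ by a single
extension of $p$, so each class has at most $\psi_c(n)$ prefixes of length $t_n$. Hence $Z'$ has at most
$2^{ikm^2}\psi_c(n)$ such prefixes. In case (A) we have $m=O(\log^cn)$, and this bound is eventually below
$\psi_{2c+1}(n)$. In case (B) we have $m=O(e_c(n))$, and it is eventually below $\psi_{c+2}(n)$. Thus $Z'$
is thin, which is a contradiction.

Let $\alpha$ be a limit, and suppose that $Z\subset\Lambda$ is uncountable and thin at stage $\alpha$. If
$\alpha$ has uncountable cofinality, then the set of all prefixes of elements of $Z$ appears at an earlier
stage. The elements of $\Lambda$ all of whose prefixes are in this set violate~\eqref{eq:luz} at that
stage. If $\alpha$ has countable cofinality, fix a name for $Z$. For $\eta<\alpha$, let $Z_\eta$ consist of
those $z\in\Lambda$ that are forced into it by a condition from the generic filter with support in $\eta$.
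The set $Z_\eta\subset Z$ is thin and belongs to stage $\eta$. Since supports are finite, $Z$ is a
countable union of such sets. One of them is uncountable, which is again a contradiction.

It remains to draw the conclusions in the final model. By~\eqref{eq:luz}, for any $c$, no lists of sizes
at most $\psi_c(n)$ catch $(z_{1..t_n})_n$ for all $z\in\Lambda$; otherwise uncountably many $z$ would be
caught from the same $n$ on.

In case (A) this gives $\zz=\lo=\aleph_1$. Let $Z$ be a non-empty set of fewer than $\cc$ binary sequences.
By~\eqref{eq:gen}, there are non-empty sets $Z_{i,n}\subset Z$ of size at most $2^n$ such that, for each
$i$, each $z\in Z$ shares its first $in$ letters with an element of $Z_{i,n}$ for all large $n$. Let $W$ be
the mixture, with weights $2^{-i-n}$, of the uniform distributions on the sets $Z_{i,n}$. Then
$W(z_{1..in})\ge2^{-i-2n}$ for all large $n$. Since $i$ is arbitrary, $-\log W(z_{1..T})=o(T)$ for every
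$z\in Z$, so $W$ is the required predictor. In the example of~\cite{R16}, the law of the first $T$ letters
under $\mu_z$ depends only on $z_{1..T}$. Hence the Bayesian predictor $\phi$ on $\{\mu_z:z\in Z\}$ with
prior $W$ satisfies $\phi(w)\ge W(z_{1..T})\mu_z(w)$ for all $w\in\X^T$, and has no regret
by~\eqref{eq:dom}.

In case (B), \eqref{eq:gen} gives $\zz=\lo=\cc$. Suppose that $-\log\rho(z_{1..T})=O(\theta(T))$ for each
$z\in\Lambda$. Since $\theta(t_n)\le n$ for large $n$, the lists
$\{w\in\{0,1\}^{t_n}:\rho(w)\ge2^{-n^2}\}$ catch $(z_{1..t_n})_n$ for all $z\in\Lambda$. Their sizes are at
most $2^{n^2}$, which is tame. This is a contradiction.
\qed\end{proof}

\section{Discussion}
What a mixture needs from a set of predictors is that their behaviours be caught by short lists.
Countability guarantees this, and so does every cardinality below $\zz$, but no larger one. The same
threshold applies to model averaging. If each of fewer than $\zz$ models, of any size, has a Bayesian
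predictor with no regret, then so does their union: apply Theorem~\ref{th:main}(i) to these predictors.
Stationarity does not raise the threshold, although all stationary sources can be predicted at once in
the realizable case~\cite{BR88}.

The independence result concerns arbitrary sets of predictors. An uncountable Borel set has cardinality
$\cc$, and we make no claim that the optimality of Bayes is undecidable for any familiar model.

The finiteness of the alphabet is essential. For a countably infinite alphabet the threshold is
$\aleph_1$ in ZFC, even for i.i.d.\ predictors. Let the letters be the non-empty binary words and a blank.
For $z\in\{0,1\}^\infty$, let $p_z$ give the mass $4^{-n}$ to $z_{1..n}$ for each $n$, and $2/3$ to the
blank. Raising the mass of every word $v$ longer than $J$ to $4^{-|v|}$ adds at most $2^{-J}$ to the
total. So, as in Step~4, one predictor has no regret on the set of all the i.i.d.\ measures $p_z^\infty$.
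Now take any uncountable subset and any prior $W$ on it. For some $z$ from the subset,
$W(z_{1..n})\to0$. Choose $n_t$ with $W(z_{1..n_t})\le2^{-t}$. On the data $x_t:=z_{1..n_t}$, the
Bayesian predictor has regret at least $T$ with respect to $p_z^\infty$.

Two questions remain. The first is whether the threshold changes if the log loss is replaced by a bounded
loss. Step~3 does not carry over directly, since it places the whole regret of a block into an identity
that is specific to the log loss. The second concerns computable prediction. The maps $\gamma_j$ can be
found by exhaustive search, so the translation between lists and predictors is explicit. Does it lead to
a characterization of the oracles that compute a predictor with sublinear loss on all computable measures?

\end{document}
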